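# A RANK-ONE PRIMAL-DUAL ALGORITHM FOR MATRIX FRACTIONAL PROGRAMS DEFINED BY COMPLETELY POSITIVE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest generalized eigenvalue of a pair $(\mathcal A(X),\mathcal B(X))$ over positive definite $n\times n$ matrices $X$. The maps $\mathcal A$ and $\mathcal B$ are completely positive, take values of order $m$, and are given by Kraus operators with $N$ entries in all. Let $\kappa$ be a given bound on the condition number of $\mathcal B(I)$. We give a randomized algorithm which, with probability at least $2/3$, comes within a factor $1+\varepsilon$ of the best $X$ of condition number at most $\kappa$. It uses $N+(m^3+n^3)/\varepsilon^2$ real arithmetic operations, up to a factor polylogarithmic in the size, $\kappa$ and $1/\varepsilon$. For fixed $\varepsilon$ this is nearly linear in the input once $N\ge m^3+n^3$. A block-diagonal version applies to mixed packing-covering semidefinite programs and to robust state feedback.

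*2020 Mathematics Subject Classification.* Primary: 90C32, 90C22; Secondary: 68W20, 68W25.

*Key words and phrases.* Generalized fractional programs, generalized eigenvalue minimization, completely positive maps, width-independent algorithms.

## 1. Introduction.

This paper concerns fractional programs of the form

$$
(P)\qquad \inf_{X\succ0}\lambda(X),\qquad \lambda(X)=\max_{u\ne0}\frac{u^\top\mathcal A(X)u}{u^\top\mathcal B(X)u}.
$$

Here $X$ is symmetric of order $n$, and $\mathcal B(I)\succ0$. Each of $\mathcal A,\mathcal B$ is *completely positive*, that is, a sum of maps $X\mapsto VXV^\top$ with $V\in\mathbb R^{m\times n}$. The matrices $V$ are called *Kraus operators*.

Problem $(P)$ is a generalized fractional program with infinitely many ratios. Such generalized eigenvalue problems are standard in control theory ([8], [9]). When all matrices are diagonal, $(P)$ is von Neumann's growth problem. Every linear map between spaces of symmetric matrices is a difference of completely positive maps, so every homogeneous linear matrix inequality in $X$ can be written as $\mathcal A(X)\preceq\mathcal B(X)$.

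Dinkelbach-type algorithms [12] and their dual versions [5] reduce a generalized fractional program to a sequence of convex programs. El Haffari and Roubi [13] regularize the dual subproblems and treat primal and dual variables together. Under a growth condition, they obtain a linear rate governed by the ratio of the smallest to the largest denominator. For $(P)$, each subproblem of such a method is itself a semidefinite program.

Interior-point methods ([8], [21]) depend only logarithmically on conditioning and accuracy, but they solve linear systems in the $\Theta(n^2)$ entries of $X$. For $m=n$, the general bound of [15] is about $n^{2\omega}+n^{4.5}$, where $\omega$ is the exponent of matrix multiplication. Matrix multiplicative weights [4] have cheap iterations, but their iteration bound is polynomial in the conditioning, or *width*.

Width-independent methods are known for packing and covering linear programs ([20], [3], [23]) and for pure packing and covering semidefinite programs ([16], [1]). A parallel method for mixed packing-covering semidefinite programs was announced in [17], whose authors later reported an error. In all these classes one side of each constraint is constant. In $(P)$ both sides vary, and neither the variables nor the constraints commute.

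We show that $(P)$ admits a method with cheap iterations and only logarithmic dependence on conditioning. Let $\kappa$ be at least the condition number of $\mathcal B(I)$, and put

$$
\lambda_\kappa=\min\{\lambda(X): I\preceq X\preceq\kappa I\}.
$$

As $\kappa\to\infty$, this number decreases to the value of $(P)$. Suppose that the Kraus operators are given and have $N$ entries in all. With probability at least $2/3$, our algorithm finds $X\succ0$ with $\lambda(X)\le(1+\varepsilon)\lambda_\kappa$ in

$$
\tilde O\big(N+(m^3+n^3)\varepsilon^{-2}\big)
$$

operations (Theorem 4.3). The symbol $\tilde O$ hides a factor polylogarithmic in the size, $\kappa$ and $1/\varepsilon$. For $m=n$ and fixed $\varepsilon$, the cost is $\tilde O(n^3)$ when there are at most $n$ Kraus operators, and nearly linear in the input when there are more. We know of no earlier bound of this kind for $(P)$. Interior-point bounds remain better for very small $\varepsilon$.

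Several ideas are borrowed. Randomized fictitious play on a skew-symmetric system is due to Grigoriadis and Khachiyan [14], and Koufogiannakis and Young [18] combined it with nonuniform steps. Our barrier descends from spectral sparsification ([6], [2], [19]). Barriers that move with an accumulated matrix, and the counting of steps by a determinant, appear in online row sampling [11]. Rejection sampling as a protection of sketches against adaptivity is used, for example, in [10]. The main new point is that one barrier can both steer the primal and dual matrices and control the sampling error, with all errors measured against the accumulated numerator and denominator.

## 2. Preliminaries.

We allow block structure. Let $\mathcal X$ and $\mathcal Y$ be spaces of symmetric block-diagonal matrices, of orders $n$ and $m$, with inner product $\langle X,X'\rangle=\operatorname{Tr}XX'$. Write $d_b$ for the order of a block $b$. In $(P)$ and in $\lambda_\kappa$, the variable now ranges over $\mathcal X$. We assume the following.

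**(C1)** The nonzero maps $\mathcal A,\mathcal B:\mathcal X\to\mathcal Y$ are given as sums of terms, each of which sends one block $X_a$ to $VX_aV^\top$ in one block $b$, with $V\in\mathbb R^{d_b\times d_a}$.

**(C2)** The matrix $\mathcal B(I)$ is positive definite, with condition number at most a given $\kappa\ge1$.

Write $a\sim b$ if some $V$ joins the blocks $a$ and $b$, in either direction. Let $N$ be the total number of entries of the matrices $V$, and put

$$
D=\sum_b d_b^3+\sum_{\{a,b\}:\,a\sim b}d_ad_b(d_a+d_b).
$$

The first sum runs over the blocks of both spaces. With one block in each space, $D=O(m^3+n^3)$.

We count real arithmetic operations, comparisons, square roots, logarithms and draws of uniform random numbers. We do not analyze rounding errors. Three standard facts will be used; see [7] for the first two and [22, Section 9.1] for the third.

**(F1)** If $p_i\in[1,\infty]$ and $\sum_i1/p_i=1$, then $|\operatorname{Tr}\prod_iG_i|\le\prod_i\|G_i\|_{p_i}$, where $\|\cdot\|_p$ is the Schatten norm. We write $\|\cdot\|$ for $\|\cdot\|_\infty$.

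**(F2)** If $E\succeq0$ and $-cE\preceq G\preceq cE$, then $G=E^{1/2}CE^{1/2}$ with $\|C\|\le c$.

**(F3)** A polynomial $\xi$ of degree at most three in independent uniform signs satisfies $\mathbb E\xi^4\le9^3(\mathbb E\xi^2)^2$.

Multiply both maps by the same constant so that $\operatorname{Tr}\mathcal B(I)=m\kappa$. This costs $O(N)$ operations and, by (C2), gives $\mathcal B(I)\succeq I$. Put $\lambda_0=\operatorname{Tr}\mathcal A(I)/(m\kappa)$. If $U$ attains $\lambda_\kappa$, then

$$
\mathcal A(I)\preceq\mathcal A(U)\preceq\lambda_\kappa\mathcal B(U)\preceq\kappa\lambda_\kappa\mathcal B(I).
$$

Taking traces, and using $\mathcal B(I)\succeq I$ for the last inequality below, we get

$$
\lambda_0/\kappa\le\lambda_\kappa\le\lambda(I)\le m\kappa\lambda_0. \tag{1}
$$

For a trial value $\lambda>0$, define maps from $\mathcal X\times\mathbb R$ to $\mathcal Y\times\mathcal X\times\mathbb R$ by

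$$
\tilde{\mathcal A}(X,t)=\big(\mathcal A(X)/\lambda,\ tI,\ \operatorname{Tr}X\big),\qquad
\tilde{\mathcal B}(X,t)=\big(\mathcal B(X),\ X,\ 4n\kappa t\big).
$$

The two added components will prevent $X$ from degenerating. On the product $(\mathcal X\times\mathbb R)\times(\mathcal Y\times\mathcal X\times\mathbb R)$, whose matrices have order $d=m+2n+2$, put

$$
\mathcal T(\tilde X,Y)=\big(\tilde{\mathcal B}^*Y,\ \tilde{\mathcal A}\tilde X\big),\qquad\text{so that}\qquad
\mathcal T^*(\tilde X,Y)=\big(\tilde{\mathcal A}^*Y,\ \tilde{\mathcal B}\tilde X\big).
$$

The single inequality $\mathcal T(Z)\preceq\mathcal T^*(Z)$ contains both the parametric system and its dual.

We have $\mathcal T(Z)=\sum_jV_jZV_j^\top$ and $\mathcal T^*(Z)=\sum_jV_j^\top ZV_j$, where each $V_j$ joins two distinct blocks. The added Kraus operators are identity matrices, coordinate vectors, their transposes and one scalar. Hence the size parameters of $\mathcal T$, defined like $N$ and $D$, are $O(N+D)$ and $O(D)$.

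## 3. A barrier for the primal-dual problem.

Let $0<\varepsilon\le1$, let $q\ge2$ be an even integer to be fixed below, and put

$$
\theta=\frac{\varepsilon}{40},\qquad \gamma=\frac{2+\theta}{2-\theta},\qquad \eta=\frac{\theta^2}{160q^2}.
$$

Then $1+\theta\le\gamma\le1+\varepsilon/20$, so $\gamma^6\le2$ and $\gamma^{13}\le1+\varepsilon$. For $A,B\succ0$ of order $d$, let

$$
W=A+B,\qquad S=B-A+\theta W.
$$

Observe that

$$
A\preceq\gamma B\iff\theta W\preceq2S. \tag{2}
$$

When $S\succ0$, define

$$
\Phi(A,B)=\operatorname{Tr}(\theta S^{-1}W)^q,\qquad \Psi(A,B)=(\theta S^{-1}W)^qS^{-1}.
$$

If $LL^\top=S^{-1}$, then $\Psi=FF^\top$ with $F=(\theta S^{-1}W)^{q/2}L$. In particular $\Psi\succ0$.

**Lemma 3.1.** *Let $\mu>0$, $R\succeq0$ and $0\preceq E\preceq\mu I$. Let $a_1,\dots,a_j\ge0$ be integers with sum $a$. For all square matrices $C_i$,*

$$
\Big|\operatorname{Tr}\prod_{i=1}^jE^{1/2}C_iE^{1/2}R^{a_i}\Big|\le\mu^{j-1}\operatorname{Tr}(ER^a)\prod_{i=1}^j\|C_i\|.
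$$

*Proof.* The trace equals $\operatorname{Tr}\prod_iC_iG_i$, where $G_i=E^{1/2}R^{a_i}E^{1/2}$. If $a=0$, apply (F1) with exponent $1$ for $G_1$ and $\infty$ for the other factors.

Otherwise put $p_i=a/a_i$. If $a_i=0$, then $p_i=\infty$ and $\|G_i\|\le\mu$. If $a_i>0$, let $v$ be a unit eigenvector of $G_i$, and let $z=(E/\mu)^{1/2}v$. Since $\|z\|\le1$ and $p_i\ge1$, Jensen's inequality gives

$$
(v^\top G_iv)^{p_i}=\mu^{p_i}(z^\top R^{a_i}z)^{p_i}\le\mu^{p_i}z^\top R^az.
$$

Summing over an orthonormal eigenbasis yields $\|G_i\|_{p_i}^{p_i}\le\mu^{p_i-1}\operatorname{Tr}(ER^a)$. Now apply (F1). ∎

The next estimate involves no condition number.

**Proposition 1.** *Let $A,B\succ0$ with $A\preceq\gamma B$. Let $A^+\succeq A$ and $B^+\succeq B$ satisfy $W^+:=A^++B^+\preceq(1+2\eta)W$. Put $M=(A^+-A)-(B^+-B)$. Then $S^+:=B^+-A^++\theta W^+$ is positive definite, and*

$$
\Phi(A^+,B^+)-\Phi(A,B)\le q\langle\Psi(A,B),M\rangle+6\log\frac{\det W^+}{\det W}.
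$$

*Proof.* The hypotheses and all terms of the inequality are invariant under a simultaneous congruence of $A,B,A^+,B^+$. We may therefore assume $S=I$. Put

$$
R=\theta W,\qquad E=W^+-W,\qquad \mu=4\eta/\theta=\theta/(40q^2).
$$

By (2), $0\prec R\preceq2I$, and hence $0\preceq E\preceq\mu I$. Also $\Psi=R^q$.

Since $-E\preceq M\preceq E$, fact (F2) gives

$$
G:=S^+-I=\theta E-M=E^{1/2}CE^{1/2},\qquad\|C\|\le2.
$$

Thus $\|G\|\le2\mu<1$ and $S^+\succ0$. We have $\theta(S^+)^{-1}W^+=R+H$, where

$$
H=(I+G)^{-1}(\theta E-GR).
$$

The identity $(I+G)^{-1}E^{1/2}=E^{1/2}(I+CE)^{-1}$ gives

$$
H=E^{1/2}C_1E^{1/2}-E^{1/2}C_2E^{1/2}R, \tag{3}
$$

with $C_1=\theta(I+CE)^{-1}$ and $C_2=(I+CE)^{-1}C$. Here $\|C_1\|+\|C_2\|\le3/(1-2\mu)\le4$.

Let $\sigma=\operatorname{Tr}E(I+R^q)$, so that $\operatorname{Tr}(ER^a)\le\sigma$ for $0\le a\le q$. Expand $\operatorname{Tr}(R+H)^q$ into words in $R$ and $H$. In a word with $j\ge1$ letters $H$, substitute (3) and rotate cyclically. Each resulting product has the form in Lemma 3.1, with total power of $R$ at most $q$. The trace of the word is therefore at most $4^j\mu^{j-1}\sigma$ in absolute value. Since $4q\mu\le1$, the words with $j\ge2$ contribute at most

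$$
\sigma\sum_{j\ge2}\frac{(4q)^j\mu^{j-1}}{j!}\le16q^2\mu\sigma.
$$

The words with $j=1$ contribute $q\operatorname{Tr}(HR^{q-1})$, and $H=\theta E-GR-GH$. The matrix $GH$ has the form (3) with $CEC_i$ in place of $C_i$. Lemma 3.1 thus gives $|\operatorname{Tr}(GHR^{q-1})|\le8\mu\sigma$. Moreover,

$$
\operatorname{Tr}\big((\theta E-GR)R^{q-1}\big)=\langle R^q,M\rangle+\theta\operatorname{Tr}E(R^{q-1}-R^q).
$$

As $(16q^2+8q)\mu\le\theta/2$, we obtain

$$
\Phi(A^+,B^+)-\Phi(A,B)\le q\langle\Psi,M\rangle+\theta\operatorname{Tr}E\Big(qR^{q-1}(I-R)+\tfrac12(I+R^q)\Big).
$$

For $0\le r\le2$,

$$
qr^{q-1}(1-r)+\tfrac12r^q\le r^{q-1}(1+q-qr)\le1+1/q\le\tfrac32,
$$

because the middle expression is largest at $r=1-q^{-2}$. The last trace term is therefore at most $2\theta\operatorname{Tr}E$.

Finally, $W^{-1}\succeq(\theta/2)I$, and the eigenvalues of $W^{-1}E$ lie in $[0,1/2]$. Hence

$$
2\theta\operatorname{Tr}E\le4\operatorname{Tr}(W^{-1}E)\le6\log\det(I+W^{-1}E).\qquad∎
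$$

We now fix the remaining parameters:

$$
z_0=1+\frac{4n\kappa(m\kappa^2+1)}{\theta},\qquad \Lambda=72d\kappa z_0,
$$

$$
J=1+\Big\lceil\log_2\Big(1+\frac{\log(m\kappa^2)}{\log\gamma}\Big)\Big\rceil,\qquad\beta=\frac1{50J}.
$$

Let $q$ be the least positive even integer with

$$
d\,(1+6\log(2\Lambda))\le\beta2^q. \tag{4}
$$

Thus $q$, $J$ and $\log\Lambda$ are $\tilde O(1)$, and $1/\eta=\tilde O(\varepsilon^{-2})$.

**Algorithm 3.1** (test of a value $\lambda$).

1. Put $A_0=B_0=I$ and $k=0$.
2. Write $\Psi_k:=\Psi(A_k,B_k)=F_kF_k^\top$, with $F_k$ block-diagonal. For each $j$ and each column $f$ of $F_k$, there are two *candidates*:
   - the vector $w=V_jf$, of type $A$ and weight $\omega=w^\top A_k^{-1}w$;
   - the vector $w=V_j^\top f$, of type $B$ and weight $\omega=w^\top B_k^{-1}w$.

   Let $\Omega_k>0$ be the sum of all weights.
3. Draw one candidate with probability $\omega/\Omega_k$. Add $\eta ww^\top/\omega$ to the matrix of its type, and leave the other matrix unchanged. Call the result $(A_{k+1},B_{k+1})$, and increase $k$ by one.
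4. If $A_k\preceq\gamma B_k$ fails, stop with a *breakdown*. Otherwise, if $\operatorname{Tr}(A_k+B_k)<\Lambda$, go to Step 2.
5. Let $\hat X\in\mathcal X$ and $\hat z\in\mathbb R$ be the last two of the five components of $B_k$. If $\hat z\ge2z_0$, *accept* $\lambda$ and return $\hat X$. Otherwise *reject* $\lambda$.

**Algorithm 3.2.**

1. Put $\lambda_-=\lambda_0/\kappa$, $\lambda_+=m\kappa\lambda_0$ and $X=I$.
2. If $\lambda_+\le\gamma\lambda_-$, return $X$.
3. Run Algorithm 3.1 with $\lambda=\sqrt{\lambda_-\lambda_+}$. If it accepts, put $\lambda_+=\lambda$ and $X=\hat X$. Otherwise put $\lambda_-=\lambda$. Go to Step 2.

Algorithm 3.2 makes at most $J$ tests.

**Remark 1.** Algorithm 3.1 specifies a random process. Its implementation will neither form $\Psi_k$ nor list the candidates. It will also omit the breakdown test, since a breakdown is unlikely.

## 4. Convergence and complexity of Algorithms 3.1 and 3.2.

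Each step adds a matrix bounded above by $\eta A_k$ or by $\eta B_k$. It multiplies the determinant of one block of $A_k$ or $B_k$ by exactly $1+\eta$. At all times $\operatorname{Tr}(A_k+B_k)\le2\Lambda$. Consequently, in every run, the number of steps that change block $b$ is at most

$$
K_b=\frac{2d_b\log(2\Lambda)}{\log(1+\eta)}=\tilde O(d_b\varepsilon^{-2}). \tag{5}
$$

Put $K=\lceil\sum_bK_b\rceil$. After the algorithm stops, we keep all sequences constant up to time $K$.

The following lemma will be applied to four different pairs of sequences.

**Lemma 4.1.** *Let $(A_k,B_k)_{0\le k\le K}$ be nondecreasing sequences of symmetric matrices of order $d$, adapted to a filtration $(\mathcal F_k)$ on a finite probability space, with $A_0=B_0=I$. Put $W_k=A_k+B_k$ and $M_k=(A_{k+1}-A_k)-(B_{k+1}-B_k)$. Suppose that $W_{k+1}\preceq(1+2\eta)W_k$, that $\mathbb E\operatorname{Tr}W_K\le4\Lambda$, and that*

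$$
\mathbb E\big[\langle\Psi(A_k,B_k),M_k\rangle\mid\mathcal F_k\big]=0\quad\text{whenever }A_k\preceq\gamma B_k.
$$

*Then, with probability at least $1-\beta$, we have $A_k\preceq\gamma B_k$ for all $k$.*

*Proof.* Let $\tau$ be the first index at which the inequality fails, or $K$ if there is none. Sum Proposition 1 over $k<\tau$ and take expectations. Since $\Phi(I,I)=d$, concavity of the logarithm and (4) give

$$
\mathbb E\,\Phi(A_\tau,B_\tau)\le d+6\,\mathbb E\log\frac{\det W_\tau}{2^d}\le d+6d\log\frac{\mathbb E\operatorname{Tr}W_K}{2d}\le\beta2^q.
$$

By Proposition 1, $S_\tau\succ0$, so the eigenvalues of $\theta S_\tau^{-1}W_\tau$ are positive. If the inequality fails at $\tau$, one of them exceeds $2$ by (2), and $\Phi(A_\tau,B_\tau)>2^q$. Markov's inequality completes the proof. ∎

**Proposition 2.** *With probability at least $1-4\beta$, Algorithm 3.1 does not break down, and there is a block-diagonal $Z\succeq0$ such that*

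$$
I+\mathcal T(Z)\preceq\gamma^3\big(I+\mathcal T^*(Z)\big), \tag{6}
$$

$$
\gamma^{-1}B_K\preceq I+\mathcal T^*(Z)\preceq\gamma B_K, \tag{7}
$$

$$
\operatorname{Tr}\big(I+\mathcal T^*(Z)\big)\ge\Lambda/6. \tag{8}
$$

*Proof.* Until the algorithm stops, Step 3 gives

$$
\mathbb E[A_{k+1}-A_k\mid\mathcal F_k]=\frac{\eta}{\Omega_k}\mathcal T(\Psi_k),\qquad
\mathbb E[B_{k+1}-B_k\mid\mathcal F_k]=\frac{\eta}{\Omega_k}\mathcal T^*(\Psi_k).
$$

Since $\langle\Psi_k,\mathcal T(\Psi_k)\rangle=\langle\Psi_k,\mathcal T^*(\Psi_k)\rangle$, Lemma 4.1 applies to $(A_k,B_k)$.

Let $Z_k$ be the sum of $\eta\Psi_i/\Omega_i$ over the steps $i<k$ actually performed. Put

$$
\bar A_k=I+\mathcal T(Z_k),\qquad\bar B_k=I+\mathcal T^*(Z_k).
$$

The increment of $\bar A_k$ is the conditional mean of the increment of $A_k$. Both increments therefore lie between $0$ and $\eta A_k$, their difference has conditional mean zero, and

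$$
\mathbb E\operatorname{Tr}(\bar A_K+A_K)=2\,\mathbb E\operatorname{Tr}A_K\le4\Lambda.
$$

So Lemma 4.1 applies to $(\bar A_k,A_k)$. In the same way it applies to $(B_k,\bar B_k)$ and to $(\bar B_k,B_k)$.

With probability at least $1-4\beta$, there is thus no breakdown, and

$$
\bar A_K\preceq\gamma A_K\preceq\gamma^2B_K\preceq\gamma^3\bar B_K,\qquad\bar B_K\preceq\gamma B_K.
$$

This gives (6) and (7) with $Z=Z_K$. Finally,

$$
\Lambda\le\operatorname{Tr}(A_K+B_K)\le(1+\gamma)\gamma\operatorname{Tr}\bar B_K,
$$

which gives (8). ∎

**Lemma 4.2.** *Let $\lambda\ge\lambda_0/\kappa$, and suppose that the conclusions of Proposition 2 hold.*

1. *If $\lambda$ is accepted, then $\hat X\succ0$ and $\lambda(\hat X)\le\gamma^6\lambda$.*
2. *If $\lambda\ge\gamma^6\lambda_\kappa$, then $\lambda$ is accepted.*

*Proof.* Write $Z=((X,t),Y)$, and put $\rho=\gamma^3$, $X^\circ=I+X$ and $z=1+4n\kappa t$. Inequality (6) reads

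$$
I+\tilde{\mathcal B}^*Y\preceq\rho(I+\tilde{\mathcal A}^*Y), \tag{9}
$$

$$
I+\mathcal A(X)/\lambda\preceq\rho(I+\mathcal B(X)),\qquad(1+t)I\preceq\rho X^\circ,\qquad1+\operatorname{Tr}X\le\rho z. \tag{10}
$$

By (7), $\gamma^{-1}\hat X\preceq X^\circ\preceq\gamma\hat X$ and $\gamma^{-1}\hat z\le z\le\gamma\hat z$.

1\. Acceptance implies $z\ge z_0$, that is, $t\ge(m\kappa^2+1)/\theta$. We have $\operatorname{Tr}\mathcal A(I)/\lambda\le m\kappa^2$ and $\mathcal B(I)\succeq I$. The first two inequalities in (10) therefore give

$$
\mathcal A(X^\circ)/\lambda\preceq(m\kappa^2+1)\mathcal B(I)+\rho\,\mathcal B(X^\circ)\preceq\rho(1+\theta)\mathcal B(X^\circ)\preceq\gamma^4\mathcal B(X^\circ).
$$

Both maps preserve the semidefinite order, so replacing $X^\circ$ by $\hat X$ costs at most a factor $\gamma^2$. Also $\hat X\succeq I$.

2\. Let $U$ attain $\lambda_\kappa$, and put $\tilde U=(U,1/2)$. Since $\lambda\ge\rho^2\lambda_\kappa$ and $\rho^2\le2$, we have $\rho^2\tilde{\mathcal A}\tilde U\preceq\tilde{\mathcal B}\tilde U$. Let $\alpha=\langle\tilde{\mathcal A}^*Y,\tilde U\rangle\ge0$. Pairing (9) with $\tilde U$ gives

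$$
\rho^2\alpha\le\langle\tilde{\mathcal B}^*Y,\tilde U\rangle\le(\rho-1)\operatorname{Tr}\tilde U+\rho\alpha.
$$

Hence $\alpha\le\operatorname{Tr}\tilde U\le n\kappa+1/2$. As $\tilde U\succeq I/2$, it follows that $\operatorname{Tr}\tilde{\mathcal A}^*Y\le3n\kappa$.

By (10), $\operatorname{Tr}X\le2z$, and so $\operatorname{Tr}\mathcal B(X)\le2m\kappa z$. Now (8) yields

$$
\Lambda/6\le d+3n\kappa+(2m\kappa+3)z\le3d\kappa z.
$$

Thus $z\ge4z_0$ and $\hat z\ge2z_0$. ∎

It remains to perform Step 3 without reading all the Kraus operators.

**Proposition 3.** *There is a randomized procedure that can be coupled with Algorithm 3.1 so that both produce the same iterates until Algorithm 3.1 stops or an estimation failure occurs. An estimation failure has probability at most $\beta$. The expected number of operations up to the first of these two events is $\tilde O(N+D\varepsilon^{-2})$.*

*Proof.* **Factorizations.** For each block, store $A$, $B$, and square matrices $L^A,L^B,L^S$ whose products $LL^\top$ are $A^{-1},B^{-1},S^{-1}$. A step changes each of $A,B,S$ by a matrix of rank at most one. Suppose that $LL^\top=C^{-1}$, $C+cww^\top\succ0$ and $u=L^\top w\ne0$. Then

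$$
L\Big(I+\big((1+c\|u\|^2)^{-1/2}-1\big)\frac{uu^\top}{\|u\|^2}\Big)
$$

is such a factor for $C+cww^\top$. An update of block $b$ therefore costs $O(d_b^2)$.

We take $F=(\theta S^{-1}W)^{q/2}L^S$ in Algorithm 3.1. A product of its block $F_a$ with a vector costs $O(qd_a^2)$.

**Trees.** Group the operators $V_j$ (type $A$) and $V_j^\top$ (type $B$) by source block, target block and type. Each pair $a\sim b$ gives at most four groups. In a group from $a$ to $b$, the candidate formed from an operator $V$ and column $l$ of $F_a$ has weight $\|L_b^\top VF_ae_l\|^2$. Here $L_b$ is $L_b^A$ or $L_b^B$, according to the type. Columns outside the source block give weight zero and are ignored.

Give each group a binary tree, by halving its set of operators until one remains and then halving the set of columns. The leaves are the candidates. The weight of a node is the total weight of its leaves. These trees have $O(N+D)$ nodes in all, and height at most $h=O(\log(N+D))$.

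**Estimates.** Draw independent uniform signs $s_V$, one for each operator, and two independent sign vectors $g,g'\in\{\pm1\}^d$. For a node $\nu$ in a group from $a$ to $b$, put

$$
\xi_\nu=(L_bg_b)^\top\Big(\sum_{V\in\nu}s_VV\Big)F_ag'_\nu,
$$

where $g'_\nu$ is $g'_a$ with the entries outside the columns of $\nu$ set to zero. For a fixed state, $\xi_\nu$ is a multilinear polynomial of degree three in the signs. Its coefficients are the entries of the vectors $L_b^\top VF_ae_l$ belonging to $\nu$. Hence $\mathbb E\xi_\nu^2$ is the weight of $\nu$.

Let $0<\beta'<1/2$, and take a median of means of $O(h^2\log(1/\beta'))$ independent copies of $\xi_\nu^2$. By (F3) and Chebyshev's inequality, this estimate is within a factor $e^{\pm1/(4h+2)}$ of the weight, except with probability $\beta'$. A node of weight zero has estimate zero. Choose $\beta'$ equal to $\beta$ divided by $K$ times the number of nodes. The number of copies is then $\tilde O(1)$.

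All signs are drawn once, at the start. For each copy, the matrices $\sum_{V\in\nu}s_VV$ are computed and stored once for each distinct set of operators. Adding them up the trees costs $\tilde O(N+D)$ in all. Afterwards, any estimate in a group from $a$ to $b$ costs $\tilde O(d_a^2+d_b^2)$.

We keep the estimates of the roots up to date, in a balanced tree of partial sums. For this purpose we store the vectors $L_b^Ag_b$, $L_b^Bg_b$ and $F_bg'_b$. When block $b$ changes, we recompute its vectors and the root estimates of the groups with source or target $b$. This costs

$$
\tilde O\Big(d_b^2+\sum_{a\sim b}d_ad_b\Big). \tag{11}
$$

**Exact sampling.** Choose a root with probability proportional to its estimate. Descend to a leaf, choosing between two children in proportion to their estimates. Let $\pi$ be the root estimate multiplied by the branching probabilities used. Compute the candidate and its true weight $\omega$. Keep it with probability $\omega/(2\pi)$, and otherwise try again.

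Call a state *good* if all node estimates have the stated accuracy. At a good state, each branching probability is within a factor $e^{\pm2/(4h+2)}$ of the corresponding ratio of true weights. Therefore $e^{-1/2}\le\pi/\omega\le e^{1/2}$, and the probability of keeping a proposed candidate lies in $[1/4,1]$.

If $\hat\Omega$ is the sum of the root estimates, a given candidate is proposed and kept with probability $\omega/(2\hat\Omega)$. The candidate finally kept thus has exactly the law required by Step 3.

For fixed signs, we can therefore couple the procedure with Algorithm 3.1 up to the first state that is not good. Having to sample at such a state is what we call an estimation failure. The states of Algorithm 3.1 are independent of the signs. A union bound over its at most $K$ steps and over all nodes shows that a failure has probability at most $\beta$.

**Cost.** A proposal in a group from $a$ to $b$ costs $\tilde O(d_a^2+d_b^2)$. At a good state each proposal is kept with probability at least $1/4$. So the expected cost of all proposals is at most four times the expected cost of those kept. By (5) and (11), the expected cost after preprocessing is

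$$
\tilde O\Big(\sum_bK_b\Big(d_b^2+\sum_{a\sim b}(d_a^2+d_ad_b)\Big)\Big)=\tilde O(D\varepsilon^{-2}).\qquad∎
$$

**Theorem 4.3.** *Assume (C1) and (C2), and let $0<\varepsilon\le1$. There is a randomized algorithm that uses*

$$
O\Big((N+D\varepsilon^{-2})\log^c\frac{2(N+D)\kappa}{\varepsilon}\Big)
$$

*operations, for an absolute constant $c$, and with probability at least $2/3$ returns a positive definite $X\in\mathcal X$ with $\lambda(X)\le(1+\varepsilon)\lambda_\kappa$.*

*Proof.* Run Algorithm 3.2 with the procedure of Proposition 3, using fresh randomness for each test. Call a test faulty if an estimation failure occurs or a conclusion of Proposition 2 fails. The probability that some test is faulty is at most $5\beta J=1/10$.

If no test is faulty, then (1) and Lemma 4.2 show that

$$
\lambda_-\le\gamma^6\lambda_\kappa\qquad\text{and}\qquad\lambda(X)\le\gamma^6\lambda_+
$$

hold throughout. At the end, $\lambda(X)\le\gamma^{13}\lambda_\kappa\le(1+\varepsilon)\lambda_\kappa$.

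By Proposition 3, the expected work up to termination or the first fault is bounded by an explicit $T=\tilde O(N+D\varepsilon^{-2})$. Abort after $5T$ operations, or if an undefined operation is requested. By Markov's inequality, this adds at most $1/5$ to the probability of failure. ∎

## 5. Applications.

We give three consequences of Theorem 4.3. Each algorithm below succeeds with probability at least $2/3$. No numerical tests are reported.

The first consequence uses the customary bounds $\delta$ and $\Delta$ on the denominators, as in [13]. It compares the output with the unrestricted optimum.

**Corollary 5.1.** *Assume (C1), and let $0<\delta\le\Delta$ be given numbers such that $\delta I\preceq\mathcal B(X)\preceq\Delta I$ for all $X\succeq0$ in $\mathcal X$ with $\operatorname{Tr}X=1$. Let $\lambda_*$ be the value of $(P)$, and let $0<\varepsilon,\varepsilon'\le1$. A matrix $X\succ0$ with*

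$$
\lambda(X)\le(1+\varepsilon)\big(\lambda_*+\varepsilon'\lambda(I)\big)
$$

*can be found in $\tilde O(N+D\varepsilon^{-2})$ operations, where $\Delta/\delta$ and $1/\varepsilon'$ enter only polylogarithmically.*

*Proof.* The function $\lambda(\cdot)$ is continuous on the positive semidefinite matrices of trace one, so some such matrix $X_*$ attains $\lambda_*$. Put $U=X_*+\frac{\varepsilon'\delta}{n\Delta}I$. Since $\mathcal A(I)\preceq\lambda(I)n\Delta I$,

$$
\mathcal A(U)\preceq\lambda_*\mathcal B(X_*)+\varepsilon'\lambda(I)\delta I\preceq\big(\lambda_*+\varepsilon'\lambda(I)\big)\mathcal B(U).
$$

Apply Theorem 4.3 with $\kappa=1+n\Delta/(\varepsilon'\delta)$. ∎

Next let $\mathcal X$ consist of $n$ blocks of order one. Then $(P)$ minimizes the largest generalized eigenvalue of $(\sum_jx_jA_j,\sum_jx_jB_j)$ over $x>0$, for positive semidefinite $A_j,B_j$ of order $m$. Suppose that each of these matrices is given as $GG^\top$, where $G$ has at most $m$ columns. The columns are the Kraus operators, and Theorem 4.3 gives the bound

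$$
\tilde O\big((nm^2+m^3)\varepsilon^{-2}\big). \tag{12}
$$

For $n\ge m$ and fixed $\varepsilon$, this is nearly linear in the size of dense data.

**Corollary 5.2.** *Let $P_j\ne0$ and $C_j$, $1\le j\le n$, be positive semidefinite matrices of order $m$, given in the factored form above. Suppose that some $x\ge0$ satisfies $\sum_jx_jP_j\preceq I\preceq\sum_jx_jC_j$. For $0<\varepsilon\le1$, a vector $x'\ge0$ with*

$$
\sum_jx'_jP_j\preceq(1+\varepsilon)I,\qquad\sum_jx'_jC_j\succeq I
$$

*can be found within the bound (12). The width $\varrho=\max\{1,\max_j\operatorname{Tr}C_j/\operatorname{Tr}P_j\}$ enters only polylogarithmically.*

*Proof.* Rescale the variables so that $\operatorname{Tr}P_j=1$. Then $\sum_jx_j\le m$, and $I/m\preceq\sum_jC_j\preceq n\varrho I$. Define

$$
\mathcal A(u_0,u)=\Big(\sum_ju_jP_j,\ u_0I\Big),\qquad\mathcal B(u_0,u)=\Big(u_0I,\ \sum_ju_jC_j\Big).
$$

With $\kappa=(m+1)n\varrho/\varepsilon$, condition (C2) holds. The point $u_0=1$, $u_j=x_j+\varepsilon/n$ shows that $\lambda_\kappa\le1+\varepsilon$.

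Theorem 4.3 returns $(u_0,u)>0$ of value at most $(1+\varepsilon)^2$. The vector $x'=(1+\varepsilon)^2u/u_0$ satisfies the conclusion with $(1+\varepsilon)^4$ in place of $1+\varepsilon$. Replace $\varepsilon$ by $\varepsilon/8$. ∎

The last application has a matrix variable. Let $F_i\in\mathbb R^{n\times n}$ and $G_i\in\mathbb R^{n\times p}$, with $1\le i\le r$ and $p\le n$, describe an uncertain or switched linear system. One seeks a feedback matrix $C$ and a common certificate $Q\succ0$ such that

$$
(F_i+G_iC)\,Q\,(F_i+G_iC)^\top\preceq\lambda Q\qquad(1\le i\le r), \tag{13}
$$

with $\lambda$ as small as possible.

**Corollary 5.3.** *Let $\kappa_0\ge1$ and $0<\varepsilon\le1$ be given. Suppose that (13) has a solution $(C_*,Q_*,\lambda_*)$ with $I\preceq Q_*\preceq\kappa_0I$, $\|C_*\|\le\kappa_0$ and $0<\max_i\|[F_i\ G_i]\|^2\le\kappa_0\lambda_*$. Then a solution with $\lambda\le(1+\varepsilon)\lambda_*$ can be found in $\tilde O(rn^3\varepsilon^{-2})$ operations, where $\kappa_0$ enters only polylogarithmically.*

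*Proof.* For $X$ of order $n+p$, with leading block $X_{11}$ of order $n$, let

$$
\mathcal A(X)=\big([F_i\ G_i]\,X\,[F_i\ G_i]^\top\big)_{i\le r},\qquad\mathcal B(X)=(X_{11},\dots,X_{11}).
$$

Then $N=O(rn^2)$, $D=O(rn^3)$ and $\mathcal B(I)=I$. The matrix

$$
U=\begin{bmatrix}I\\C_*\end{bmatrix}Q_*\begin{bmatrix}I\\C_*\end{bmatrix}^\top+\frac{\varepsilon}{\kappa_0}I
$$

satisfies $\lambda(U)\le(1+\varepsilon)\lambda_*$ and has condition number at most $\kappa=3\kappa_0^4/\varepsilon$. Theorem 4.3 returns $X\succ0$ with $\lambda(X)\le(1+\varepsilon)^2\lambda_*$.

Put $Q=X_{11}$ and $C=X_{21}X_{11}^{-1}$. The Schur complement of $X_{11}$ is positive definite, so

$$
\begin{bmatrix}I\\C\end{bmatrix}Q\begin{bmatrix}I\\C\end{bmatrix}^\top\preceq X.
$$

Hence (13) holds for every $\lambda\ge\lambda(X)$. In particular it holds for the number $\gamma^6\lambda_+\le(1+\varepsilon)^2\lambda_*$ supplied by Algorithm 3.2. Replace $\varepsilon$ by $\varepsilon/3$. ∎
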